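# Stabilization near prescribed phase patterns of the Cahn–Hilliard type system by a weak steady heat source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conserved phase field system with the quartic potential in two or three dimensions. The only control is a heat source supported in an arbitrary open set. Given a two-phase pattern whose mean composition lies in the spinodal interval, and a tolerance in $L^2$, we construct a time-independent source with the following property. If the interface coefficient $\nu$ is small, every linearly stable stationary state of the heated system with that mean composition is within the tolerance of the pattern. The solutions starting from an open dense set of initial data converge to such states. So does every other solution with the same mean composition, after an arbitrarily small transient correction of the source. The amplitude of the source can be of order $\sqrt\nu$, and this order is optimal for non-isoperimetric patterns and small tolerances.

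## 1 Introduction

Phase separation in a binary mixture with variable temperature is described by the conserved phase field system of Caginalp [7],

$$(\theta+l_0\varphi)_t-\Delta\theta=u\quad\text{in }(0,\infty)\times\Omega,\tag{1.1}$$

$$\varphi_t-\Delta\mu=0,\qquad \mu=-\nu\Delta\varphi+f(\varphi)-\gamma_0\theta\quad\text{in }(0,\infty)\times\Omega,\tag{1.2}$$

$$\partial_{\mathbf n}\theta=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0\quad\text{on }(0,\infty)\times\Gamma,\qquad(\varphi,\theta)(0)=(\varphi_0,\theta_0).\tag{1.3}$$

Here $\theta$ is the temperature, $\varphi$ the order parameter, $\mu$ the chemical potential and $u$ a heat source. The constants $\nu,l_0,\gamma_0$ are positive, and

$$f=F',\qquad F(\varphi)=\tfrac14(\varphi^2-1)^2 .$$

The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected domain with smooth boundary $\Gamma$ and outer normal $\mathbf n$. The mean value $m$ of $\varphi$, which we call the mass, is conserved.

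Barbu, Colli, Gilardi and Marinoschi [4] stabilized this system locally by a Riccati feedback supported in an arbitrary open set $\omega$. Their controller acts in both equations, and the gradient and Laplacian of their target must be small. Marinoschi [21] considered the logarithmic potential. Colli, Gilardi and Munteanu [10] stabilized a linearized system by a boundary feedback acting on the temperature. Azmi, Fritz and Rodrigues [3] obtained semiglobal stabilization to trajectories, with actuators in both equations spread across the domain; see also [12]. For the isothermal equation on a torus, Hernández-Santamaría, Majumdar and de Teresa [16] proved global approximate controllability by large mass sources acting on a few Fourier modes.

We are interested in targets in which the phases are fully separated, with interfaces of small width $\sqrt\nu$. These are far from the nearly constant states of [4]. We ask whether a localized heat source can bring the mixture near a prescribed arrangement of the phases, from large initial data, and keep it there. Since the model is a linearization about a reference temperature, we also require the source to be small. We show that this can be done by a source that is constant in time and uses no measurement of the state.

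The main step is a description of all stable solutions of an inhomogeneous Allen–Cahn equation. Layers attached to the zero set of an inhomogeneity were constructed by Fife and Greenlee [14]. The stable ones were classified in one dimension by Angenent, Mallet-Paret and Peletier [1], and the Morse index of layered solutions was studied by Du and Nakashima [11]. Bellettini and Wickramasekera [6] treat general solutions of bounded index, with a forcing of the order of the interface width, under an energy bound. In our problem no such bound is available beforehand, and we derive one from stability. For entire solutions of the unforced equation in $\mathbb R^3$, stability without an energy bound was recently treated in [8], [19]. We do not use those theorems.

### 1.1 Main result

**Functional framework.** Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and let $H_0,V_0$ be their subspaces of functions with mean zero. Let $A=-\Delta$ on $H_0$, with the Neumann condition. We fix a nonempty open set $\omega\subset\Omega$ and put

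$$\mathcal U=\Big\{u\in C^2(\overline\Omega);\ u=0\text{ outside }\omega,\ \int_\Omega u=0\Big\},\qquad 
\mathcal X_m=(m+V_0)\times H .$$

For $u\in\mathcal U$, the stationary solutions of mass $m$ are given by $\theta_\infty=A^{-1}u+\text{const}$ and

$$-\nu\Delta\varphi_\infty+f(\varphi_\infty)=\gamma_0A^{-1}u+\lambda,\qquad \partial_{\mathbf n}\varphi_\infty=0,\qquad\varphi_\infty\in m+V_0,\tag{1.4}$$

where $\lambda$ is an unknown constant. The *index* of such a solution is the largest dimension of a subspace of $V_0$ on which

$$q(\xi)=\int\big(\nu|\nabla\xi|^2+f'(\varphi_\infty)\xi^2\big)\tag{1.5}$$

is negative definite. It equals the number of exponentially growing modes of the linearized system (see Section 3). Solutions of index zero are called *stable*.

For a measurable set $E\subset\Omega$, let $\chi_E=1$ in $E$ and $\chi_E=-1$ in $\Omega\setminus E$.

**Theorem 1.1.** *Let $E\subset\Omega$ be a measurable set such that the mean value $m$ of $\chi_E$ satisfies $|m|<1/\sqrt3$. Let $\eta>0$ and $N\in\mathbb N$. There exist an open ball $\mathcal O\subset\mathcal U$ and constants $K_0,\delta_0>0$, all independent of $\nu$, such that the following holds whenever*

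$$u=\delta v,\qquad v\in\mathcal O,\qquad K_0\sqrt\nu\le\delta\le\delta_0.$$

(i) *Every stationary solution of mass $m$ and index at most $N$ satisfies*

$$\|\varphi_\infty-\chi_E\|_H<\eta.\tag{1.6}$$

(ii) *For all initial data in an open dense subset of $\mathcal X_m$, the solution to (1.1)–(1.3) converges in $V\times H$, as $t\to\infty$, to a stable stationary solution. In particular its limit satisfies (1.6).*

(iii) *For every initial datum in $\mathcal X_m$ and every $\tau>0$, there is $\tilde u\in C_0^\infty((0,\infty)\times\omega)$ with $\|\tilde u\|_{L^\infty}+\|\tilde u\|_{L^1}<\tau$ such that the same convergence holds with the source $u+\tilde u$.*

(iv) *For given $\nu,\delta$ and for $v$ in a residual subset of $\mathcal O$, the convergence in* (ii) *and* (iii) *is exponential.*

The interval $|m|<1/\sqrt3$ is the spinodal interval. It consists of the masses whose constant state is unstable for small $\nu$. In a weaker norm these constant states are admissible targets too, so coarsening can be stopped at an arbitrarily fine scale.

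**Corollary 1.2.** *Let $\varphi_*:\Omega\to[-1,1]$ be measurable, with mean value $m$ and $|m|<1/\sqrt3$. Then Theorem 1.1 holds with (1.6) replaced by $\|\varphi_\infty-\varphi_*\|_{V'}<\eta$.*

The next result concerns the sharpness of the restrictions on the amplitude and the mass.

**Proposition 1.3.** *Let $\chi_E$ have mean value $m\in(-1,1)$.*

(i) *Suppose that $E$ does not minimize the perimeter in $\Omega$ among sets of its volume. There are $\eta_0,k_0,\nu_0>0$ such that, if $\nu<\nu_0$, $u\in\mathcal U$ and $\|A^{-1}u\|_H\le k_0\sqrt\nu$, then $\inf_{t\ge0}\|\varphi(t)-\chi_E\|_H\ge\eta_0$ for a nonempty open set of initial data in $\mathcal X_m$.*

(ii) *If $|m|\ge1/\sqrt3$, Theorem 1.1 holds with (1.6) replaced by the alternative "(1.6) or $\|\varphi_\infty-m\|_H<\eta$".*

(iii) *If $|m|>1/\sqrt3$ and $\|A^{-1}u\|_\infty$ is small, there is for every $\nu$ a locally attracting stationary solution with $\|\varphi_\infty-m\|_\infty\le C\|A^{-1}u\|_\infty$.*

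The limits in Theorem 1.1 are stationary solutions of the heated system, and we do not claim that they are unique. The constants $K_0,\delta_0$ are not explicit, and the time needed to approach the pattern is not estimated.

### 1.2 A few preliminaries and plan of the paper

In (1.4) the temperature plays the role of a gravitational potential. When $\delta\gg\sqrt\nu$ it dominates surface tension. A stable interface should then follow an isotherm, with the phase $+1$ on the warm side. We choose a temperature that increases along a long tube filling most of $\Omega$. The tube runs first through $\Omega\setminus E$ and then through $E$. At most one interface can cross it, and the mass determines where. The steps are as follows.

(i) Proof of a stability inequality for the stationary problem, in Proposition 2.1.

(ii) Proof that limits of solutions of bounded index are nondecreasing along all paths of increasing temperature, in Theorem 2.3.

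(iii) Construction of the source, in Propositions 2.4 and 2.5.

(iv) Proof that the evolution generically avoids unstable states, in Theorem 3.3. The results above are deduced at the end of Section 3.

**Notation.** The letters $c,C$ denote positive constants. In Section 2 they are independent of $\nu$ and $\delta$. Subscripts indicate further dependence.

**Tools.** If $-\nu\Delta\varphi+f(\varphi)=g$ and $\partial_{\mathbf n}\varphi=0$, the maximum principle gives

$$f(\max\varphi)\le\max g,\qquad f(\min\varphi)\ge\min g.\tag{1.7}$$

If the mass lies in $(-1,1)$, it follows that $\max g\ge-1$ and $\min g\le1$. Hence $\|g\|_\infty$ and $\|\varphi\|_\infty$ are bounded in terms of the oscillation of $g$.

Let $0<\varepsilon\le1$, and let $k\ge0$ solve $\varepsilon^2\Delta k=ak$, either in $\mathbb R^d$ or in $\Omega$ with the Neumann condition. The Harnack inequality and the gradient estimate in balls of radius $\varepsilon$ give

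$$\varepsilon|\nabla k|\le Ck,\tag{1.8}$$

where $C$ depends only on $\|a\|_\infty$ and the domain. In particular, either $k>0$ up to the boundary or $k\equiv0$.

## 2 Stationary solutions of the heated system

Throughout this section we write $\nu=\varepsilon^2/2$.

### 2.1 A stability inequality

Let $D=\Omega$ or $D=\mathbb R^d$, and let $g\in C^3(\overline D)$. Consider three solutions $\varphi_-<\varphi<\varphi_+$ of

$$\tfrac{\varepsilon^2}{2}\Delta\varphi=f(\varphi)-g\ \text{ in }D,\qquad\partial_{\mathbf n}\varphi=0\ \text{ on }\partial D.\tag{2.1}$$

Let $q$ be the form (1.5) associated with $\varphi$. We say that $q\ge0$ *on a ball* $B$ if $q(\xi)\ge0$ for all $\xi\in H^1(D)$ vanishing outside $B$, with no condition on the mean. Set

$$s=\frac{\varphi_++\varphi_-}{2},\qquad r=\frac{\varphi_+-\varphi_-}{2},\qquad w=\frac{\varphi-s}{r}\in(-1,1),\qquad\psi=1-w^2,$$

$$p=\frac{\varepsilon\nabla w}{\psi}=\frac\varepsilon2\nabla\log\frac{\varphi-\varphi_-}{\varphi_+-\varphi},\qquad \varrho=\frac{r^2\psi^2}{\varepsilon},\qquad \kappa=\frac{6rs}{\varepsilon},\qquad b=\frac{\nabla r}{r},$$

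$$G=\nabla\kappa+\frac4\varepsilon\,wr\nabla r+2(\nabla b)p .$$

One may think of $p$, $\varrho\,dx$ and $\kappa$ as the normal, the area measure and the prescribed mean curvature of the interface. By (1.8), applied to $\varphi_+-\varphi$ and $\varphi-\varphi_-$, the field $p$ is bounded in terms of $\|\varphi_\pm\|_\infty$ and $D$.

**Proposition 2.1.** *Let $q\ge0$ on a ball $B$. Let $X$ be a $C^1$ vector field on $B\cap\overline D$, tangent to $\partial D$, with $|X|=r$. Assume that $r,|b|,|p|,|\nabla X|\le L$. Then, for all $\zeta\in C_0^1(B)$,*

$$\int_D\zeta^2\big(c\,\psi\kappa^2+2G\cdot(X-p)\big)\varrho\le C\int_D\big(\zeta^2+|\nabla\zeta|^2\big)\varrho,\tag{2.2}$$

*where $c,C$ depend only on $L$ and $D$. If $D=\mathbb R^d$ and $X$ is constant, the term $\zeta^2$ on the right can be omitted.*

The proof combines several known devices. Testing stability with derivatives of the solution is due to Sternberg and Zumbrun [27]. The test function $1-\varphi^2$ and the variable $\operatorname{artanh}\varphi$ appear in [19]. Tilt test functions for minimal hypersurfaces are used in [24]. Factoring out a background solution is in the spirit of Lassoued and Mironescu [18].

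**Proof.** **Step 1.** Since $\varphi=\frac{1+w}2\varphi_++\frac{1-w}2\varphi_-$ and

$$f(\varphi)-\tfrac{1+w}2f(\varphi_+)-\tfrac{1-w}2f(\varphi_-)=-r^2\psi\,(rw+3s),$$

the three equations (2.1) give

$$\Delta w+2b\cdot\nabla w=-\frac{2}{\varepsilon^2}r^2w\psi-\frac{\kappa}{\varepsilon}\psi.\tag{2.3}$$

Put $P=|p|^2-r^2$ and $U=2\varepsilon^{-2}\psi P$. As $\nabla\psi=-2\varepsilon^{-1}w\psi p$, equation (2.3) becomes

$$\operatorname{div}p+2b\cdot p=\frac2\varepsilon wP-\kappa.\tag{2.4}$$

The matrix $\nabla p$ is symmetric, and $\nabla\log\varrho=2b-4\varepsilon^{-1}wp$. Differentiating (2.4) therefore yields

$$-\varrho^{-1}\operatorname{div}(\varrho\nabla p_k)+Up_k=G_k,\qquad k=1,\dots,d.\tag{2.5}$$

Next, (2.1) and (2.3) give

$$\tfrac{\varepsilon^2}2\Delta r=r(3s^2+r^2-1),\qquad \tfrac{\varepsilon^2}2(\Delta\psi+2b\cdot\nabla\psi)=\psi\big(2r^2w^2+6rsw-\psi|p|^2\big).$$

Since $f'(\varphi)=3s^2+6rsw+3r^2w^2-1$, we obtain

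$$-\tfrac{\varepsilon^2}2\Delta(r\psi)+f'(\varphi)\,r\psi=\psi P\,r\psi .$$

The function $r\psi$ satisfies the Neumann condition. Integrating by parts, we find

$$q(r\psi\xi)=\frac{\varepsilon^3}{2}\int_D\big(|\nabla\xi|^2+U\xi^2\big)\varrho.\tag{2.6}$$

**Step 2.** Let $Y=p-X$. Then $|Y|^2=2p\cdot Y-P$. We take $\xi=\zeta Y_k$ in (2.6) and sum over $k$. The resulting integral of $\zeta^2Up\cdot Y\varrho$ is computed by testing (2.5) with $\zeta^2Y_k\varrho$. This gives

$$0\le\int_D\Big(|\nabla(\zeta Y)|^2-2\nabla p:\nabla(\zeta^2Y)+2\zeta^2G\cdot Y-\zeta^2UP\Big)\varrho+2\int_{\partial D}\zeta^2\,Y\cdot\partial_{\mathbf n}p\,\varrho.\tag{2.7}$$

The first two terms of the integrand add up to

$$\zeta^2\big(|\nabla X|^2-|\nabla p|^2\big)+|Y|^2|\nabla\zeta|^2-2\zeta\sum_kY_k\nabla\zeta\cdot\nabla(p_k+X_k).\tag{2.8}$$

**Step 3.** We estimate the boundary term when $D=\Omega$. Differentiating $p\cdot\mathbf n=0$ along the tangent field $Y$ gives

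$$|Y\cdot\partial_{\mathbf n}p|=|p\cdot\partial_Y\mathbf n|\le C|p|\quad\text{on }\Gamma.$$

Extend $\mathbf n$ smoothly to $\overline\Omega$ and set

$$W=|p|\,\mathbf n-\frac{(p\cdot\mathbf n)\,p}{|p|},$$

with $W=0$ where $p=0$. This field is Lipschitz, with $|\nabla W|\le C(1+|\nabla p|)$, and $W\cdot\mathbf n=|p|$ on $\Gamma$. Moreover $W\cdot p=0$, so $W\cdot\nabla\varrho=2\varrho\,b\cdot W$. Hence

$$\int_\Gamma\zeta^2|p|\varrho=\int_\Omega\operatorname{div}(\zeta^2\varrho W)\le C\int_\Omega\big(\zeta^2+|\nabla\zeta|^2+\zeta^2|\nabla p|\big)\varrho .$$

By (2.7), (2.8) and the Young inequality,

$$\int_D\zeta^2\Big(\frac12|\nabla p|^2+\frac{2}{\varepsilon^2}\psi P^2+2G\cdot(X-p)\Big)\varrho\le C\int_D(\zeta^2+|\nabla\zeta|^2)\varrho .$$

Finally, (2.4) implies $\psi\kappa^2\le C(|\nabla p|^2+|b|^2+\varepsilon^{-2}\psi P^2)$, and (2.2) follows. The term $\zeta^2$ on the right comes only from $\nabla X$, $b$ and the boundary. This proves the last assertion. $\square$

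The following consequence is contained in the Liouville theorem of [20], except when $f-\lambda$ has a double root. We need that case as well.

**Corollary 2.2.** *Let $\lambda\neq0$, and let $\varphi$ be a bounded solution of $\frac12\Delta\varphi=f(\varphi)-\lambda$ in $\mathbb R^d$ with $q\ge0$ on every ball. Then $\varphi$ is constant and $f'(\varphi)\ge0$.*

**Proof.** Let $\varphi_-\le\varphi_+$ be the extreme real roots of $f=\lambda$. The maximum principle gives $\varphi_-\le\varphi\le\varphi_+$. Suppose that $\varphi$ is not constant. Then both inequalities are strict. Also $\kappa\ne0$, because $s=0$ would imply $\lambda=f(r)=f(-r)$, that is, $\lambda=0$.

Apply Proposition 2.1 with $\varepsilon=1$, $G=0$, $X=re_1$ and $\zeta=\zeta_R^3$, where $\zeta_R$ is a standard cutoff at scale $R$. We get

$$\int\zeta_R^6\psi^3\le C\int\zeta_R^4\psi^2|\nabla\zeta_R|^2 .$$

By the Hölder inequality, $\int\zeta_R^6\psi^3\le C\int|\nabla\zeta_R|^6\le CR^{d-6}$. Letting $R\to\infty$ contradicts $\psi>0$. Thus $\varphi$ is constant, and $q(\zeta_R)\ge0$ for large $R$ gives $f'(\varphi)\ge0$. $\square$

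### 2.2 The thin interface limit

We call a compact set $S\subset\overline\Omega$ *sparse* if $S\cap\Gamma$ is finite and every point of $S\cap\Omega$ is isolated in $S$.

Given $h\in C^1(\overline\Omega)$, we write $x\prec y$ if there is a piecewise $C^1$ path in $\Omega$ from $x$ to $y$ along which the one-sided derivatives of $h$ are everywhere positive.

**Theorem 2.3.** *Let $h_j\to h$ in $C^3(\overline\Omega)$, with $\partial_{\mathbf n}h_j=0$, and assume that $\Sigma=\{x\in\overline\Omega;\ \nabla h(x)=0\}$ is sparse. Let $\varepsilon_j,\delta_j>0$ satisfy*

$$\delta_j\to0,\qquad K_j:=\delta_j/\varepsilon_j\to\infty .$$

*Let $\varphi_j$ solve (2.1) in $\Omega$ with $\varepsilon=\varepsilon_j$ and $g=\delta_jh_j+\lambda_j$, where $\lambda_j\in\mathbb R$. Assume that $\varphi_j$ has mass $m\in(-1,1)$ and index at most $N$. Then a subsequence converges in $H$ to a function $\chi$ for which one of the following holds:*

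(a) *$\chi\equiv m$ and $|m|\ge1/\sqrt3$;*

(b) *there is a set $\Omega_*\subset\Omega$ of full measure on which $|\chi|=1$, and $\chi(x)\le\chi(y)$ whenever $x,y\in\Omega_*$ and $x\prec y$.*

**Proof.** We pass to subsequences freely. By (1.7), $\lambda_j$ and $\|\varphi_j\|_\infty$ are bounded, so we may assume $\lambda_j\to\lambda_*$.

**Step 1. Localization of the index.** Call $x\in\overline\Omega$ *bad* for a subsequence if, for each ball centred at $x$, the inequality $q_j\ge0$ on that ball fails for all large $j$. The index of $q_j$ on $V$ is at most $N+1$. Test functions with disjoint supports therefore show that there are at most $N+1$ bad points. Bad points remain bad for further subsequences.

Choose a subsequence whose set $S_0$ of bad points has maximal cardinality. Then every $x\in\overline\Omega\setminus S_0$ is the centre of a ball on which $q_j\ge0$ for all large $j$. Otherwise a diagonal argument would make $x$ an additional bad point.

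**Step 2. The case $\lambda_*\neq0$.** Let $x_j\to x\in\Omega\setminus S_0$. A subsequence of $\varphi_j(x_j+\varepsilon_j\,\cdot)$ converges in $C^1_{\rm loc}(\mathbb R^d)$ to a solution as in Corollary 2.2. Hence the distance from $\varphi_j$ to the finite set

$$\{a\in\mathbb R;\ f(a)=\lambda_*,\ f'(a)\ge0\}$$

tends to zero locally uniformly in $\Omega\setminus S_0$. This open set is connected, so a subsequence converges there to a single constant $a$. The mass constraint gives $a=m$, and (a) holds.

From now on $\lambda_*=0$. We omit the subscript $j$ and set

$$M=(\delta+|\lambda|)/\varepsilon,\qquad\text{so that}\quad M\ge K\to\infty,\quad\varepsilon M\to0 .$$

**Step 3. The pure phases.** Let $a_\pm(x)$ be the roots of $f(a)=g(x)$ near $\pm1$. They satisfy the Neumann condition, and their derivatives of orders one to three are $O(\delta)$. Since $f'(\pm1)=2$, the functions $a_\pm-C\varepsilon^2\delta$ and $a_\pm+C\varepsilon^2\delta$ are sub- and supersolutions of (2.1). We obtain solutions $\varphi_\pm$ between them. Schauder estimates at scale $\varepsilon$ give

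$$|\nabla^k(\varphi_\pm-a_\pm)|\le C\varepsilon^{2-k}\delta,\qquad k=0,1,2.$$

Thus, uniformly in $\overline\Omega$,

$$\varphi_\pm=\pm1+\tfrac12 g+o(\varepsilon M),\qquad\nabla\varphi_\pm=\tfrac\delta2\big(\nabla h+o(1)\big),\qquad\nabla^2\varphi_\pm=O(\delta).$$

The function $f$ is increasing on $[1/\sqrt3,\infty)$. Testing the difference of the equations with $(\varphi-\varphi_+)^+$ therefore gives $\varphi\le\varphi_+$. Similarly $\varphi\ge\varphi_-$. Both inequalities are strict, by (1.8) and $|m|<1$.

We can now use the notation of Section 2.1. The field $p$ is uniformly bounded, and

$$r=1+o(1),\quad\nabla r=o(\delta),\quad\kappa=\frac{3g}\varepsilon+o(M),\quad\nabla\kappa=O(K),\quad G=3K\big(\nabla h+o(1)\big).\tag{2.9}$$

**Step 4. The area bound.** The set $S=S_0\cup\Sigma$ is sparse. Call a ball $B$ *admissible* if $\overline B\cap S=\emptyset$ and $q\ge0$ on $B$ for all large $j$. Admissible balls cover $\overline\Omega\setminus S$.

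Let $B$ be admissible, let $\zeta\in C^1_0(B)$, and put $\Theta(w)=w-w^3/3$. Since $p\varrho=r^2\nabla\Theta(w)$ and $\partial_{\mathbf n}h=0$,

$$I_\zeta:=\int_\Omega\zeta^2\,\nabla h\cdot p\,\varrho=-\int_\Omega\Theta(w)\operatorname{div}(\zeta^2r^2\nabla h),\qquad\text{so}\quad|I_\zeta|\le C_\zeta.\tag{2.10}$$

Apply Proposition 2.1 with $X=r\nabla h/|\nabla h|$. By (2.9),

$$G\cdot(X-p)=3K\big(|\nabla h|-\nabla h\cdot p+o(1)\big).$$

Hence, for large $j$,

$$c_B\int_\Omega\zeta^2\psi\kappa^2\varrho+3K\int_\Omega\zeta^2|\nabla h|\varrho\le6KI_\zeta+C_\zeta\int_{B\cap\Omega}\varrho.\tag{2.11}$$

Covering a compact set $Q\subset\overline\Omega\setminus S$ by finitely many admissible balls, we infer that

$$\int_Q\psi\kappa^2\varrho+K\int_Q\varrho\le C_Q\Big(K+\int_\Omega\varrho\Big).\tag{2.12}$$

It remains to bound $\varrho$ near $S$. Let $Z$ be a smooth field tangent to $\Gamma$. Multiplying (2.3) by $\varepsilon r^2Z\cdot\nabla w$ and integrating by parts gives

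$$\int_\Omega\Big[\tfrac12(|p|^2+r^2)\operatorname{div}Z-p\cdot(\nabla Z)p+(|p|^2+2r^2)\,b\cdot Z\Big]\varrho=\int_\Omega\Theta(w)\operatorname{div}(r^2\kappa Z).$$

For fixed $Z$, the bracket is bounded and the right-hand side is $O(M)$. Where $\nabla Z=I$, the bracket equals

$$\tfrac{d-2}2|p|^2+\tfrac d2r^2+o(1)\ge1+o(1).$$

By Lemma A1 we can therefore choose $Z$ and a relatively open set $O\supset S$, both independent of $j$, so that the bracket is at least $1/2$ in $O$ for large $j$. Using (2.12) with $Q=\overline\Omega\setminus O$, we find

$$\int_\Omega\varrho\le CM+C\int_{\Omega\setminus O}\varrho\le CM+\frac CK\int_\Omega\varrho .$$

The last term is absorbed because $K\to\infty$. Thus, for every compact $Q\subset\overline\Omega\setminus S$,

$$\int_\Omega\varrho\le CM,\qquad\int_Q\varrho\le C_Q\frac MK,\qquad\int_Q\psi\kappa^2\varrho\le C_QM.\tag{2.13}$$

**Step 5. Position of the interface.** We may assume $-\lambda/\delta\to\ell\in[-\infty,\infty]$. The open set

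$$\Omega'=\Omega\setminus\big(S\cup\{h=\ell\}\big)$$

has full measure. On a compact set $Q\subset\Omega'$, (2.9) gives $|\kappa|\ge c_QM$. Let $\Theta_1$ be a primitive of $(1-w^2)^2$. By (2.13),

$$\int_Q|\nabla\Theta_1(w)|\le C\int_Q\psi\varrho\le\frac{C_Q}M\to0 .$$

Since $\Theta_1$ is strictly increasing, a subsequence of $w$ converges a.e. to a function $\chi$ that is locally constant in $\Omega'$. Then $\varphi\to\chi$ in $H$. Moreover $\int_\Omega\psi^2\le C\varepsilon M\to0$, so $|\chi|=1$.

The set $\Omega\setminus S$ is connected and $\chi$ has mean $m\in(-1,1)$. Hence $\ell$ is finite, and $M\le CK$.

**Step 6. Orientation of the interface.** By (2.13), $\int_{B\cap\Omega}\varrho$ is now bounded for each admissible $B$. Divide (2.11) by $K$ and pass to the limit in (2.10). Since $\Theta(\chi)=\frac23\chi$, we obtain

$$-\int_\Omega\chi\operatorname{div}(\zeta^2\nabla h)\ge0.\tag{2.14}$$

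Punctured balls are connected, so $\chi$ extends to a locally constant function on $\Omega_*=\Omega\setminus(\Sigma\cup\{h=\ell\})$.

Let $x_0\in\Omega\setminus\Sigma$ with $h(x_0)=\ell$. Near $x_0$, the function $\chi$ takes constant values $\chi^\pm$ on the two sides $\{\pm(h-\ell)>0\}$ of the hypersurface $\{h=\ell\}$. Choose a small admissible ball centred at a nearby point of this hypersurface. Then (2.14) reads

$$(\chi^+-\chi^-)\int_{\{h=\ell\}}\zeta^2|\nabla h|\ge0,$$

so $\chi^-\le\chi^+$. A path along which $h$ has positive derivative avoids $\Sigma$ and meets $\{h=\ell\}$ at most once. This proves (b). $\square$

### 2.3 Construction of the controller

The stationary temperature is harmonic outside $\omega$, so we need an approximation result of Runge type. Its proof is the classical duality argument. Enciso and Peralta-Salas [13] used approximation of this kind to prescribe level sets of solutions of elliptic equations.

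**Proposition 2.4.** *Let $Q\subset\overline\Omega$ be compact, with $\Omega\setminus Q$ connected and $\omega\not\subset Q$. Let $h_0\in C^\infty(\overline\Omega)$ satisfy $\partial_{\mathbf n}h_0=0$ on $\Gamma$ and $\Delta h_0=0$ a.e. in $Q$. Then $\nabla h_0$ is a uniform limit on $Q$ of fields $\nabla A^{-1}u$ with $u\in\mathcal U$.*

**Proof.** Let $\sigma$ be a vector measure on $Q$ that annihilates all these fields. Since $W^{2,4}(\Omega)\subset C^1(\overline\Omega)$, there is $k\in L^{4/3}(\Omega)$ such that

$$\int_Q\nabla A^{-1}v\cdot d\sigma=\int_\Omega kv\qquad\text{for all }v\in L^4(\Omega)\cap H_0 .$$

Taking $v\in\mathcal U$ shows that $k$ is constant in $\omega$. We subtract this constant from $k$. Taking $v=\Delta\phi$ with $\phi\in C_0^\infty(\Omega\setminus Q)$ shows that $k$ is harmonic in $\Omega\setminus Q$. It vanishes on $\omega\setminus Q$, hence on all of $\Omega\setminus Q$. Therefore

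$$\int_Q\nabla h_0\cdot d\sigma=-\int_\Omega k\,\Delta h_0=0,$$

and the Hahn–Banach theorem applies. $\square$

**Proposition 2.5.** *Let $0<|E|<|\Omega|$ and $\eta>0$. There is $u_*\in\mathcal U$ such that $h=\gamma_0A^{-1}u_*$ has a sparse critical set and the following property. If $\chi$ satisfies* (b) *of Theorem 2.3 and has the same mean as $\chi_E$, then $\|\chi-\chi_E\|_H<\eta$.*

**Proof.** **Step 1.** Fix a point $x_0\in\omega$. By the regularity of Lebesgue measure and the Vitali covering theorem, there are disjoint closed balls $B_1,\dots,B_n\subset\Omega\setminus\{x_0\}$ and $1\le k<n$ such that

$$|(\Omega\setminus E)\setminus E_-|<\eta^2/8,\qquad|E\setminus E_+|<\eta^2/8.\tag{2.15}$$

Here $E_-=\bigcup_{i\le k}\widetilde B_i$ and $E_+=\bigcup_{i>k}\widetilde B_i$, where $\widetilde B_i$ is a slightly smaller closed ball concentric with $B_i$.

Inside a ball contained in $\Omega$, choose disjoint closed balls $B_1',\dots,B_n'$ whose centres lie, in this order, on a segment $J$ with direction $e_1$. There is a diffeomorphism $\Phi$ of $\Omega$ that maps each $B_i'$ onto $B_i$ by a dilation and a translation. To construct it, shrink the balls, move them one at a time along paths avoiding the others, and enlarge them again. This is possible because $d\ge2$, and the motion extends to an isotopy of $\Omega$ [17, Ch. 8].

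Put $Q'=J\cup\bigcup_iB_i'$ and $Q=\Phi(Q')$. Let $h_0\in C_0^\infty(\Omega)$ agree near $Q$ with the first component of $\Phi^{-1}$. The function $h_0$ is affine on each $B_i$, the set $\Phi(J)$ has measure zero, and $\Omega\setminus Q$ is connected. So Proposition 2.4 applies. It provides $u\in\mathcal U$ for which $\nabla\big((A^{-1}u)\circ\Phi\big)$ is as close to $e_1$ on $Q'$ as we wish.

Let $x\in\widetilde B_i$ and $y\in\widetilde B_j$ with $i<j$. Join $\Phi^{-1}(x)$ by a segment to the point where $J$ leaves $B_i'$. Follow $J$ until it enters $B_j'$, and continue by a segment to $\Phi^{-1}(y)$. By compactness, the unit tangents of all these paths have first component bounded below by a positive number. Hence there is a nonempty open set of $u\in\mathcal U$ for which $h=\gamma_0A^{-1}u$ satisfies

$$x\prec y\qquad\text{for all }x\in E_-,\ y\in E_+.\tag{2.16}$$

**Step 2.** Apply Proposition 2.4 with $Q=\{x\}$. It shows that the vectors $\nabla A^{-1}u(x)$, $u\in\mathcal U$, fill $\mathbb R^d$ if $x\in\Omega$, and fill the tangent space if $x\in\Gamma$. We use Lemma A4 in $\Omega$ and in finitely many charts of $\Gamma$. For $u$ in a residual set, the restrictions of $A^{-1}u$ to $\Omega$ and to $\Gamma$ then have only nondegenerate critical points. For such $u$ the critical set is sparse. We choose $u_*$ with this property and (2.16).

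**Step 3.** Let $\chi$ be as in the statement and put $E'=\{\chi=1\}$. By (b) and (2.16), either $\chi=-1$ a.e. in $E_-$ or $\chi=1$ a.e. in $E_+$. By (2.15), one of the numbers $|E'\setminus E|$ and $|E\setminus E'|$ is less than $\eta^2/8$. They are equal, since $|E'|=|E|$. Therefore $\|\chi-\chi_E\|_H^2=8|E\setminus E'|<\eta^2$. $\square$

## 3 Stabilization of the nonlinear system

We now fix $\nu>0$, $m\in(-1,1)$ and $u\in\mathcal U$, and consider (1.1)–(1.3) with the source $u+\tilde u$, where $\tilde u\in C_0^\infty((0,\infty)\times\omega)$. Following [4], let $\alpha_0=\sqrt{\gamma_0/l_0}$ and $\gamma=\sqrt{\gamma_0l_0}$. We use the unknown $\mathbf y=(y,z)$ given by

$$y=\varphi-m,\qquad z=\alpha_0\big(\theta-\overline\theta-A^{-1}u+l_0y\big).$$

The mean temperature $\overline\theta$ decouples, and it is constant whenever $\tilde u$ vanishes.

Let $\mathcal V=V_0\times H_0$ and $\mathcal H=V_0'\times V_0'$, where $V_0'$ has the scalar product $\langle\cdot,A^{-1}\cdot\rangle$. Define

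$$\mathcal E(\mathbf y)=\int_\Omega\Big(\frac\nu2|\nabla y|^2+F(m+y)-\gamma_0\,yA^{-1}u+\frac12(z-\gamma y)^2\Big).$$

The system takes the form

$$(\mathbf y_t,\boldsymbol\xi)_{\mathcal H}+\mathcal E'(\mathbf y)\boldsymbol\xi=\alpha_0\int_\Omega\tilde u\,A^{-1}\xi_2\qquad\text{for all }\boldsymbol\xi=(\xi_1,\xi_2)\in\mathcal V.\tag{3.1}$$

Let $\mathcal A$ be the positive self-adjoint operator in $\mathcal H$ defined by the form $\int(\nu|\nabla y|^2+(z-\gamma y)^2)$. It has compact resolvent and $D(\mathcal A^{1/2})=\mathcal V$. By interpolation, the first factor of $D(\mathcal A^{1/4})$ is $H_0$. Since $V\subset L^6(\Omega)$, the remaining part of $\mathcal E'$ is a continuous polynomial map from $D(\mathcal A^{1/2})$ to $D(\mathcal A^{-1/4})$.

The theory of [15, Ch. 3] therefore applies. Problem (3.1) has a unique local solution in $\mathcal V$, which depends smoothly on the initial datum and on the source. Testing with $\mathbf y_t$ gives

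$$\frac d{dt}\mathcal E(\mathbf y)=-\|\mathbf y_t\|_{\mathcal H}^2+\alpha_0\int_\Omega\tilde u\,A^{-1}z_t.\tag{3.2}$$

As $\mathcal E$ is coercive, solutions are global and bounded, and their orbits are relatively compact in $\mathcal V$. We denote by $S(t)$ the semiflow for $\tilde u=0$, and set

$$\mathcal E_\infty(\mathbf y_0)=\inf_{t\ge0}\mathcal E(S(t)\mathbf y_0).$$

The critical points of $\mathcal E$ are the pairs $\mathbf e=(y,\gamma y)$ for which $m+y$ solves (1.4). The linearization at $\mathbf e$ is the self-adjoint operator $\mathcal L$ in $\mathcal H$ with form

$$q(\xi_1)+\int_\Omega(\xi_2-\gamma\xi_1)^2 .$$

Its number of negative eigenvalues is thus the index.

**Proposition 3.1.** *The functional $\mathcal E$ has finitely many critical values, and every solution converges in $\mathcal V$ to a critical point. Moreover, let $\mathbf e$ be a critical point and $\rho>0$. If $\mathbf y_0$ is sufficiently close to $\mathbf e$ and $\mathcal E_\infty(\mathbf y_0)\ge\mathcal E(\mathbf e)$, then $\|S(t)\mathbf y_0-\mathbf e\|_{\mathcal V}<\rho$ for all $t\ge0$.*

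**Proof.** We follow Simon's method [25]. The functional $\mathcal E$ is a continuous polynomial on $\mathcal V$, and $\mathcal E''$ is a compact perturbation of an isomorphism. So Lemma A2 applies at each critical point. In particular, $\mathcal E$ is locally constant on the critical set. This set is compact by (1.7) and elliptic regularity, so there are finitely many critical values.

For the last assertion we may take $\rho$ small. Put $R(t)=\mathcal E(\mathbf y(t))-\mathcal E(\mathbf e)\ge0$. If $R$ vanishes at some time, the solution is stationary from then on. By (3.1), $\|\mathcal E'(\mathbf y)\|_{\mathcal V'}\le C\|\mathbf y_t\|_{\mathcal H}$. Hence (3.2) and Lemma A2 give $-(R^a)'\ge c\|\mathbf y_t\|_{\mathcal H}$ while $R>0$ and $\mathbf y$ stays in the ball of radius $\rho$. Up to the exit time,

$$\|\mathbf y(t)-\mathbf e\|_{\mathcal H}\le\|\mathbf y_0-\mathbf e\|_{\mathcal H}+CR(0)^a .$$

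From $F''\ge-1$, $\mathcal E'(\mathbf e)=0$ and interpolation we also have

$$\|\mathbf y(t)-\mathbf e\|_{\mathcal V}^2\le C\big(R(0)+\|\mathbf y(t)-\mathbf e\|_{\mathcal H}^2\big).$$

So the solution never leaves the ball if $\mathbf y_0$ is close enough to $\mathbf e$.

Finally, by compactness and (3.2), every solution has a cluster point $\mathbf e$ that is critical and whose energy is the limit energy. The assertion just proved gives convergence to $\mathbf e$. $\square$

Given a critical point $\mathbf e$, let $\mathcal P$ be the spectral projection onto the negative eigenspaces of $\mathcal L$. We use on $\mathcal V$ the equivalent norm $\|\cdot\|=\|(\mathcal L+C)^{1/2}\cdot\|_{\mathcal H}$, with $C$ large. For $\beta>0$ we consider the closed cone

$$\mathcal C_\beta=\{\boldsymbol\xi\in\mathcal V;\ \|\mathcal P\boldsymbol\xi\|\le\beta\|(I-\mathcal P)\boldsymbol\xi\|\}.$$

**Proposition 3.2.** *For every $\beta>0$ there is a neighborhood of $\mathbf e$ in which any two points $\mathbf y_1,\mathbf y_2$ with $\mathcal E_\infty(\mathbf y_i)\ge\mathcal E(\mathbf e)$ satisfy $\mathbf y_1-\mathbf y_2\in\mathcal C_\beta$.*

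**Proof.** We may assume $\mathcal P\ne0$. The operator $e^{-\mathcal L}=DS(1)(\mathbf e)$ expands the range of $\mathcal P$ by a factor at least $\Lambda>1$, and has norm at most one on its kernel. Fix $\tau>0$ such that

$$\Lambda-\tau(1+1/\beta)>1+\tau(1+\beta).$$

Let $\boldsymbol\xi^k=S(k)\mathbf y_1-S(k)\mathbf y_2$. By Proposition 3.1, if the neighborhood is small, both orbits stay so close to $\mathbf e$ that

$$\|\boldsymbol\xi^{k+1}-e^{-\mathcal L}\boldsymbol\xi^k\|\le\tau\|\boldsymbol\xi^k\|\qquad\text{for all }k .$$

If $\boldsymbol\xi^k\notin\mathcal C_\beta$, it follows that

$$\|\mathcal P\boldsymbol\xi^{k+1}\|\ge\big(\Lambda-\tau(1+1/\beta)\big)\|\mathcal P\boldsymbol\xi^k\|,\qquad\beta\|(I-\mathcal P)\boldsymbol\xi^{k+1}\|\le\big(1+\tau(1+\beta)\big)\|\mathcal P\boldsymbol\xi^k\|.$$

Hence $\boldsymbol\xi^{k+1}\notin\mathcal C_\beta$. So $\boldsymbol\xi^0\notin\mathcal C_\beta$ would force the bounded sequence $\boldsymbol\xi^k$ to grow geometrically. $\square$

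**Theorem 3.3.** *Let $\nu>0$, $m\in(-1,1)$ and $u\in\mathcal U$.*

(i) *For $\mathbf y_0$ in an open dense subset of $\mathcal V$, the limit of $S(t)\mathbf y_0$ is stable.*

(ii) *For every $\mathbf y_0\in\mathcal V$ and $\tau>0$, there is $\tilde u\in C_0^\infty((0,\infty)\times\omega)$ with $\|\tilde u\|_{L^\infty}+\|\tilde u\|_{L^1}<\tau$ such that the solution to (3.1) has a stable limit.*

(iii) *For $u$ in a residual subset of $\mathcal U$, convergence to a stable limit is always exponential.*

**Proof.** **Step 1.** Let $O\subset\mathcal V$ be open and nonempty. The function $\mathcal E_\infty$ is upper semicontinuous and takes finitely many values. Its minimizers in $O$ therefore form a nonempty open set. To prove (i), it suffices to show that each minimizer $\mathbf y_0$ has a stable limit $\mathbf e$.

Let $\mathcal R(t,s)$ be the evolution operator of the linearization along $S(t)\mathbf y_0$. Take $T$ large and $\boldsymbol\xi\in\mathcal V$. By minimality, Proposition 3.2 applies to $S(T+1)(\mathbf y_0+\alpha\boldsymbol\xi)$ and $S(T+1)\mathbf y_0$ for small $\alpha$. Dividing by $\alpha$ and letting $\alpha\to0$, we get

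$$\mathcal R(T+1,0)\mathcal V\subset\mathcal C_1.\tag{3.3}$$

The linearized equation is $\boldsymbol\xi_t+\mathcal A\boldsymbol\xi+\mathcal B(t)\boldsymbol\xi=0$, where $\mathcal B(t)$ is symmetric in $\mathcal H$. The Agmon and Sobolev inequalities give

$$\|\mathcal B(t)\boldsymbol\xi\|_{\mathcal H}=\|\nabla(f'(\varphi)\xi_1)\|_H\le C\big(1+\|\varphi\|_V\|\varphi\|_{H^2}\big)\|\boldsymbol\xi\|_{\mathcal V}.$$

The coefficient on the right is square integrable on bounded time intervals. Indeed, testing the expression for $\mu$ with $-\Delta\varphi$ gives

$$\nu\|\Delta\varphi\|_H^2\le\|\nabla\varphi\|_H^2+\|\nabla(\mu+\gamma_0\theta)\|_H\|\nabla\varphi\|_H,$$

and $\nabla\mu,\nabla\theta$ are square integrable on such intervals by (3.2).

The usual energy estimates now show that $\mathcal R(t,s)$ is bounded on $\mathcal H$, and from $\mathcal H$ to $\mathcal V$ when $t>s$. The adjoint of $\mathcal R(T,0)$ is the solution operator of the same equation with $\mathcal B(T-t)$ in place of $\mathcal B(t)$. It is injective by Lemma A3. Hence $\mathcal R(T,0)\mathcal V$ is dense in $\mathcal H$, and (3.3) yields $\mathcal R(T+1,T)\mathcal V\subset\mathcal C_1$.

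Letting $T\to\infty$ gives $e^{-\mathcal L}\mathcal V\subset\mathcal C_1$. This is impossible if $\mathcal L$ has a negative eigenvalue, so (i) is proved.

**Step 2.** Among the sources $\tilde u$ allowed in (ii), choose one that minimizes the limit energy. Let $\mathbf y(t)\to\mathbf e$ be the corresponding solution. Suppose that $\mathcal L\boldsymbol\xi=\lambda_1\boldsymbol\xi$ with $\lambda_1<0$ and $\boldsymbol\xi\ne0$. With $\theta_1=A^{-1}\xi_2$, the eigenvalue problem reads

$$\Delta\theta_1=-\lambda_1\theta_1-\gamma\xi_1,\qquad\nu\Delta\xi_1=f'(\varphi_\infty)\xi_1-\gamma\lambda_1\theta_1-\mu_1,\qquad\Delta\mu_1=-\lambda_1\xi_1,$$

where the second equation defines $\mu_1$. If $\theta_1$ vanished in $\omega$, so would $\xi_1$ and $\mu_1$. Lemma A5 would then give $\boldsymbol\xi=0$. Hence there is $u_1\in C_0^\infty((0,1)\times\omega)$ with

$$\int_0^1\!\!\int_\omega e^{-\lambda_1(1-t)}u_1\theta_1\ne0.\tag{3.4}$$

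Consider the value at time one of the solution to (3.1) with datum $\mathbf x$ and additional source $\alpha u_1$. Let $\mathbf d(\mathbf x)$ be its derivative with respect to $\alpha$ at $\alpha=0$. The map $\mathbf d$ is continuous, and $(\mathbf d(\mathbf e),\boldsymbol\xi)_{\mathcal H}$ is $\alpha_0$ times the integral in (3.4). So $\mathbf d(\mathbf e)\notin\mathcal C_\beta$ for some $\beta>0$.

On the other hand, take $T$ large and beyond the support of $\tilde u$. The sources $\tilde u+\alpha u_1(\cdot-T)$ are allowed for small $\alpha$. Minimality and Proposition 3.2 give $\mathbf d(\mathbf y(T))\in\mathcal C_\beta$. Letting $T\to\infty$ yields a contradiction, and (ii) is proved.

**Step 3.** We apply Lemma A4 to (1.4), viewed as an equation in $V_0'$ for $(y,u)\in V_0\times\mathcal U$. Its derivative in $y$ is Fredholm of index zero. Let $\xi\in V_0$ annihilate the range of the full derivative at a solution. Then $-\nu\Delta\xi+f'(\varphi_\infty)\xi$ is a constant, and $A^{-1}\xi$ is constant in $\omega$. Thus $\xi=0$ in $\omega$, the first constant is zero, and $\xi=0$ by Lemma A5.

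The full derivative is therefore onto. For $u$ in a residual set, all critical points are then nondegenerate. At a stable one, $\mathcal L$ is positive definite, and the principle of linearized stability [15, Thm. 5.1.1] gives (iii). $\square$

**Proof of Theorem 1.1.** Let $u_*$ and $h$ be given by Proposition 2.5. Suppose that, for every $j$, assertion (i) fails with $K_0=j$, $\delta_0=1/j$ and $\mathcal O$ the ball of radius $1/j$ about $u_*$. We obtain $v_j\to u_*$ and stationary solutions $\varphi_j$ of mass $m$ and index at most $N$ such that

$$\|\varphi_j-\chi_E\|_H\ge\eta .$$

By the Schauder estimates, $h_j=\gamma_0A^{-1}v_j\to h$ in $C^3(\overline\Omega)$. So Theorem 2.3 applies. Alternative (a) is excluded by $|m|<1/\sqrt3$, and (b) contradicts Proposition 2.5. This proves (i). Assertions (ii)–(iv) follow from (i) and Theorem 3.3. $\square$

**Proof of Corollary 1.2.** Divide $\Omega$ into cells $Q$ by a fine cubic grid. Choose $E$ with $|E\cap Q|=\frac12\int_Q(1+\varphi_*)$ for every cell. Then $\chi_E$ has mean $m$. As the mesh tends to zero, $\chi_E\to\varphi_*$ weakly in $H$, hence strongly in $V'$. It remains to apply Theorem 1.1 to such a set $E$. $\square$

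**Proof of Proposition 1.3.** (i) Let $\mathcal E_0(\varphi)=\int_\Omega(\frac\nu2|\nabla\varphi|^2+F(\varphi))$ on $m+V_0$. By [22], [26], the functional $\nu^{-1/2}\mathcal E_0$ $\Gamma$-converges in $L^1$ to a positive multiple of the perimeter on sets of volume $|E|$. Let $e_*$ be the minimum of the limit functional.

Since $E$ is not a minimizer, there are $\beta,\eta_0,\nu_0>0$ such that, for $\nu<\nu_0$,

$$\min\mathcal E_0<(e_*+\beta)\sqrt\nu,\qquad\mathcal E_0(\varphi)>(e_*+3\beta)\sqrt\nu\quad\text{if }\|\varphi-\chi_E\|_H<\eta_0 .$$

All the functions involved are bounded in $H$. If $k_0$ is small, they satisfy $|\gamma_0\int yA^{-1}u|\le\beta\sqrt\nu$. The open set $\{\mathcal E<(e_*+2\beta)\sqrt\nu\}$ is then nonempty and positively invariant, and it contains no state with $\|\varphi-\chi_E\|_H<\eta_0$.

(ii) Repeat the proof of Theorem 1.1. The sequence now also satisfies $\|\varphi_j-m\|_H\ge\eta$, which excludes alternative (a).

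(iii) As $F''(m)>0$, we can modify $F$ outside an interval around $m$ to make it uniformly convex. Minimization gives a solution $\varphi_\infty$ of the modified problem (1.4). By (1.7) for the modified function, its oscillation is at most $C\|A^{-1}u\|_\infty$. When this is small, $\varphi_\infty$ solves the original problem and $f'(\varphi_\infty)>0$. Then $\mathcal L$ is positive definite, so the corresponding critical point attracts a neighborhood in $\mathcal V$. $\square$

## 4 Appendix

**Lemma A1.** *If $S\subset\overline\Omega$ is sparse and $\beta>0$, there is a smooth vector field $Z$ on $\overline\Omega$, tangent to $\Gamma$, with $|\nabla Z-I|<\beta$ on $S$.*

**Proof.** Near each $x_i\in S\cap\Gamma$, take a chart $\Psi$ with $\Psi(x_i)=0$ that maps $\Gamma$ into a hyperplane. The field $(\nabla\Psi)^{-1}\Psi$ is tangent to $\Gamma$ and has derivative $I$ at $x_i$. Glue these fields by cutoff functions to obtain $Z$.

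The points of $S$ where $|\nabla Z-I|\ge\beta$ form a compact set of isolated interior points, so they are finite in number. Near each of them, replace $Z$ by the field $x\mapsto x$. Do this with a cutoff supported in $\Omega$ whose support contains no other point of $S$. $\square$

**Lemma A2** (Łojasiewicz–Simon inequality; [25], [9]). *Let $\mathcal E$ be real analytic on a Hilbert space $\mathcal V$. Let $\mathbf e$ be a critical point at which $\mathcal E''(\mathbf e):\mathcal V\to\mathcal V'$ is Fredholm. There is $a\in(0,1/2]$ such that, for $\mathbf y$ near $\mathbf e$,*

$$|\mathcal E(\mathbf y)-\mathcal E(\mathbf e)|^{1-a}\le C\|\mathcal E'(\mathbf y)\|_{\mathcal V'} .$$

**Lemma A3** (backward uniqueness; [5]). *Let $\mathcal A$ be positive definite and self-adjoint in $\mathcal H$. Let $\boldsymbol\xi\in L^2(t_0,T;D(\mathcal A))\cap H^1(t_0,T;\mathcal H)$ satisfy*

$$\|\boldsymbol\xi_t+\mathcal A\boldsymbol\xi\|_{\mathcal H}\le k(t)\|\mathcal A^{1/2}\boldsymbol\xi\|_{\mathcal H},\qquad k\in L^2(t_0,T).$$

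*If $\boldsymbol\xi(T)=0$, then $\boldsymbol\xi=0$ on $[t_0,T]$.*

**Lemma A4** (Sard–Smale transversality; see [23]). *Let $X,\mathcal U,Y$ be separable Banach spaces, $O\subset X$ an open set, and $\mathcal F\in C^1(O\times\mathcal U;Y)$. Assume that, at each zero of $\mathcal F$, the derivative $\partial_x\mathcal F$ is Fredholm of index zero and the full derivative is onto. Then, for $u$ in a residual subset of $\mathcal U$, $\partial_x\mathcal F$ is invertible at every zero of $\mathcal F(\cdot,u)$.*

**Lemma A5** (unique continuation; [2]). *If $W\in H^2_{\rm loc}(\Omega;\mathbb R^k)$ satisfies $|\Delta W|\le C|W|$ and vanishes on a nonempty open set, then $W=0$ in $\Omega$.*
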